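\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Sharp Depth Thresholds for Memorization\\ in Convolutional Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep convolutional autoencoder trained on a few images tends to output those images whatever its input, while a shallow one learns nearly the identity. Depth is known to be necessary for this \emph{memorization}, but its sufficiency has rested on experiments. We prove that depth is sufficient, and determine how much is needed, for wide zero-padded networks with $3\times3$ filters trained by gradient descent on $s\times s$ images. For linear networks the threshold has order $s^3$, and we compute the limiting spectrum of the learned map across the transition. For ReLU networks it has order $s^2\log s$. Beyond it, every input is mapped close to the span of the training images, and a network trained on one image returns that image up to scale. For an explicit ensemble of images this transition is a cutoff at depth $\pi^{-2}s^2\log s$. With biases and small weights, order $s$ layers make a single training image a global attractor. All three laws are caused by the zero padding.
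\end{abstract}

\section{Introduction}

An overparameterized autoencoder $f$ has many ways to bring the loss
\begin{equation}\label{eq:loss}
\frac12\sum\nolimits_{i=1}^n\|f(x_i)-x_i\|^2
\end{equation}
to zero. Radhakrishnan, Yang, Belkin and Uhler \cite{RYBU} found that the solution selected by gradient descent often concentrates on the training images, so that they can be read off from its outputs on arbitrary inputs. They named this bias \emph{memorization}. In convolutional networks it appears only with depth. A shallow network trained on one image learns nearly the identity, and a deep one returns the training image for every input \cite{RYBU,Zhang}. The second behavior is unexpected. Convolution commutes with translation away from the boundary, so a network that reproduces an image might be expected to reproduce its translates too.

The existing theory covers the shallow side of this transition. A linear network with $3\times3$ filters needs at least $s-1$ layers to memorize arbitrary $s\times s$ images \cite{RYBU}, and a single convolutional layer can learn the identity from one image \cite{Zhang}. On the deep side, \cite{RYBU} gives experiments and a heuristic threshold of $s^4/9$ layers, obtained by counting the parameters of a network with one filter per layer.

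In this paper we prove that depth is sufficient in networks with many filters, and we locate the threshold.
\begin{enumerate}
\item Linear networks memorize at depth of order $s^3$. Above this depth they project onto the span of the training images. For random images at depth $\tau s^3$, the translate of a training image by $h$ is retained with eigenvalue $\exp(-2\pi^2\tau\|h\|_1/3)$ (Section~\ref{sec:linear}).
\item ReLU networks memorize much earlier, at depth of order $s^2\log s$. This depth suffices for every training set of fixed size and separation, and the order cannot be improved (Section~\ref{sec:relu}).
\item With biases and small weights, a network of depth of order $s$ trained on one image is a global contraction towards it. With circular padding no depth suffices (Section~\ref{sec:robust}).
\end{enumerate}
In each case the zero padding destroys translation equivariance, at a rate governed by a random walk that is killed at the edge of the image. The results hold in the kernel regime: the number of filters tends to infinity for each $s$ and each depth. They do not cover the narrow networks used in many of the experiments of \cite{RYBU}.

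The closest earlier work is that of Nichani, Radhakrishnan and Uhler \cite{Nichani}, on linear convolutional networks with a scalar output. They observed that the zero-padded kernel recursion acts separately on each diagonal, computed its spectrum, and identified its infinite depth limit. Our linear analysis starts from their decomposition. To our knowledge, the thresholds, the transition spectrum and the nonlinear results are new. Attractors in fully connected autoencoders are studied in \cite{RBU,Jiang}, and deep kernels with circular padding in \cite{Xiao}. It is known that zero padding lets a network infer position \cite{Zhang,Islam,Kamb}; we determine the depth at which position overrides the input. We also use familiar tools: lazy training \cite{Jacot,Chizat}, the convergence of correlations with depth \cite{Schoenholz,Hayou}, and eigenvalue bounds from entrywise powers \cite{Nguyen}.

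\section{Memorization in Linear Convolutional Autoencoders}\label{sec:linear}

\subsection{Preliminaries: Wide Convolutional Autoencoders}

An image is a vector in $\R^\Lambda$, where $\Lambda=\{1,\dots,s\}^2$ and $s\ge3$. For $h\in\mathbb Z^2$ put $|h|=|h_1|+|h_2|$ and $(S_hz)(p)=z(p+h)$, with $z=0$ outside $\Lambda$. Let $A=\{-1,0,1\}^2$, and let $o=(\lceil s/2\rceil,\lceil s/2\rceil)$ be the central pixel. Norms without a subscript are Euclidean or operator norms. Products, quotients and roots of images are taken pixelwise. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

A network with $L\ge2$ layers and $m$ filters per hidden layer computes $f(z)=u^L$, where
\[
u^1(p)=\frac{\sqrt\chi}{3}\sum_{a\in A}W^1_a\,z(p+a)+\beta b^1,\qquad
u^{l+1}(p)=\frac{\sqrt\chi}{3\sqrt m}\sum_{a\in A}W^{l+1}_a\,\sigma(u^l(p+a))+\beta b^{l+1}.
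\]
Here $u^l(p)\in\R^m$ for $l<L$ and $u^L(p)\in\R$. Zero padding means that terms with $p+a\notin\Lambda$ are omitted. The activation is linear, $\sigma(t)=t$, or the ReLU, $\sigma(t)=\sqrt2\max(t,0)$. The last layer is initialized at zero, as in \cite[Theorem~3]{RYBU}, and all other parameters are initialized as independent standard Gaussians. All layers are trained. \emph{Except in the discussion of biases in Section~\ref{sec:robust}, we take $\chi=1$ and $\beta=0$.}

Let $\cA(X)=\frac19\sum_{a\in A}S_aXS_a^T$. The covariances of the layers \cite{Cho,Novak} are the $\Lambda\times\Lambda$ matrices
\begin{equation}\label{eq:K}
K^1(z,x)=\chi\cA(zx^T)+\beta^2\one\one^T,\qquad K^{l+1}(z,x)=\chi\cA(\hat K^l(z,x))+\beta^2\one\one^T .
\end{equation}
For the linear activation, $\hat K^l=K^l$. For the ReLU, define variances and correlations by
\[
v^z_l(p)=K^l(z,z)(p,p),\qquad R^l(z,x)(p,q)=\frac{K^l(z,x)(p,q)}{\sqrt{v^z_l(p)v^x_l(q)}}.
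\]
Then $\hat K^l(p,q)=\sqrt{v^z_l(p)v^x_l(q)}\,\kappa(R^l(p,q))$, read as zero if a variance vanishes, where
\[
\kappa(t)=\pi^{-1}\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big).
\]
Let $\bK=(K^L(x_i,x_j))_{i,j\le n}$ be the block matrix of the training set, and stack the training images in a vector $\bx$. When $\bK$ is positive definite, put
\begin{equation}\label{eq:F}
F(z)=\big(K^L(z,x_1),\dots,K^L(z,x_n)\big)\,\bK^{-1}\bx .
\end{equation}

\begin{lemma}\label{lem:gd}
Suppose that $\bK$ is positive definite, and run gradient descent on \eqref{eq:loss} with a fixed step size at most $1/(2\|\bK\|)$. With probability tending to $1$ as $m\to\infty$, it converges to a network with zero loss. This network converges to $F$ in probability, uniformly on compact sets.
\end{lemma}

This is a standard fact, and Supplementary Material~\ref{app:gd} gives a short proof. We state our results for $F$; by the lemma they hold, up to an arbitrarily small error, for trained networks with enough filters. Each theorem includes the assertion that $\bK$ is positive definite.

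The padding makes the network weight central pixels more heavily. Let $\nu$ be the probability vector
\[
\nu(p)\propto\sin\frac{\pi p_1}{s+1}\,\sin\frac{\pi p_2}{s+1},
\]
and let $\langle z,x\rangle_\nu=\sum_p\nu(p)z(p)x(p)$, with norm $\|\cdot\|_\nu$. Note that $cs^{-4}\le\nu\le Cs^{-2}$. Without biases, $F$ is positively homogeneous, and it does not change when a training image is multiplied by a positive number. So we may normalize $\|x_i\|_\nu=1$. We quantify the notion of memorization by span from \cite{RYBU} as follows.

\begin{definition}[Memorization error and depth]
The memorization error of $F$ is
\[
\err(F)=\sup_{\|z\|_\nu=1}\ \frac{\dist\big(F(z),\spn(x_1,\dots,x_n)\big)}{\max_i\,(\|x_i\|/\|x_i\|_\nu)} .
\]
The memorization depth $L_\epsilon(s)$ is the least $L_0$ such that $\err(F)\le\epsilon$ for every $L\ge L_0$ and every single nonzero training image.
\end{definition}

\subsection{Depth of Order $s^3$ is Sufficient}

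\begin{theorem}\label{thm:lin}
Let the activation be linear and $\|x_i\|_\nu=1$. Suppose that the Gram matrix $(\langle x_i,x_j\rangle_\nu)$ has least eigenvalue $\delta>0$. Let $\Pi$ be the $\nu$-orthogonal projection onto the span of the training images. If $L\ge Cs^3\log(2n/\delta)$, then for every $z$,
\[
\|F(z)-\Pi z\|\le C(n/\delta)^2\,e^{-cL/s^3}\,\|z\|_\nu\max_i\|x_i\| .
\]
\end{theorem}

The proof is in Supplementary Material~\ref{app:lin}. The exponent has a simple source. Weight sharing couples the outputs at $p$ and $p+h$ through the paths of a random walk that keep both pixels inside the image. Such a walk lives in a rectangle with sides $s-|h_1|$ and $s-|h_2|$. An interval of length $t$ kills the walk at a rate close to $\pi^2/(3t^2)$, so shortening a side by one pixel raises the rate by about $2\pi^2/(3s^3)$. After many multiples of $s^3$ layers only $h=0$ remains, and the network learns like a fully connected layer.

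\subsection{Shallower Networks Retain Translates}

\begin{theorem}\label{thm:linsharp}
Let the activation be linear and let $s\to\infty$.
\begin{enumerate}
\item[(a)] Fix $n$, and let the pixels of $x_1,\dots,x_n$ be independent uniform signs. Suppose that $L/s^3\to\tau\in(0,\infty)$, and put $\rho=e^{-2\pi^2\tau/3}$. Then, in probability,
\[
\Big\|F-\sum_{i=1}^n\sum_{h\in\mathbb Z^2}\rho^{|h|}\,\langle\,\cdot\,,S_hx_i\rangle_\nu\,S_hx_i\Big\|\to0 .
\]
The eigenvalues of $F$, ordered by decreasing modulus, converge in probability to $1$ with multiplicity $n$, followed by $\rho^k$ with multiplicity $4kn$ for $k=1,2,\dots$.
\item[(b)] Let the only training image be the indicator of the pixel $o$. For $L\ge s$ the matrix $F$ is diagonal. For fixed $h$, its entry at $o-h$ is $\exp(-2\pi^2|h|L/(3s^3))+o(1)$, uniformly in $L\ge s$.
\end{enumerate}
\end{theorem}

The proof is also in Supplementary Material~\ref{app:lin}. Part (a) shows that the scale $s^3$ is typical. Part (b) gives one image that is not memorized at any depth $s\le L=o(s^3)$. Testing it on the indicator of a neighbor of $o$ and using Theorem~\ref{thm:lin}, we obtain the threshold.

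\begin{corollary}
For linear networks and fixed $\epsilon\in(0,1)$, we have $L_\epsilon(s)=\Theta(s^3)$.
\end{corollary}

\section{Memorization in ReLU Convolutional Autoencoders}\label{sec:relu}

We now turn to nonlinear networks, which memorize by a different and faster mechanism.

\subsection{Depth of Order $s^2\log s$ is Sufficient}

\begin{theorem}\label{thm:relu}
Let the activation be the ReLU. Suppose that $\|x_i\|_\nu=1$ and $\|x_i-x_j\|_\nu\ge\delta>0$ for $i\ne j$. There is a constant $C=C(n,\delta)$ such that the following holds for $L\ge Cs^2\log s$. For every $z$ there are $w_1,\dots,w_n\in[-C,C]$ with $\sum_iw_i=1$ and
\[
\Big\|F(z)-\|z\|_\nu\sum_{i=1}^nw_ix_i\Big\|\le C\,\frac{s^{11/3}}{L^2}\,\|z\|_\nu\max_i\|x_i\| .
\]
In particular, for any single training image $x$ with $\|x\|_\nu=1$, any $L\ge Cs^2\log s$ and any input $z\neq0$,
\[
\Big\|\frac{F(z)}{\|z\|_\nu}-x\Big\|\le C\,\frac{s^{11/3}}{L^2}\,\|x\|,
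\]
where $C$ is now absolute.
\end{theorem}

The relative error is $O(s^{-1/3})$ already at the threshold. Thus a network trained on one image returns it, up to scale, when given noise, a white square, a translate of $x$, or $-x$. This is the behavior reported in \cite{RYBU,Zhang}. It is stronger than in the linear case, where an input orthogonal to $x$ is sent nearly to zero.

The proof is in Supplementary Materials~\ref{app:corr} and~\ref{app:relu}. It rests on two opposing effects. The ReLU pushes all correlations towards $1$, which erases the input. On the other hand, correlation between two pixels is lost whenever the variance profiles around them have different slopes. The padding drives the profile of every input to a multiple of $\nu$, whose logarithmic slope is different at every pixel. The last hidden layer therefore becomes a code for position that hardly depends on the input, and training attaches the pixel values to this code.

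\subsection{The Depth $s^2\log s$ is Necessary}

We first show that any image in general position is handled equivariantly up to depth of order $s^2/\log s$. Call $x$ \emph{$k$-generic} if its $s^2$ zero-padded $3\times3$ patches are nonzero and the cosine between any two of them has modulus at most $1-s^{-k}$.

\begin{theorem}\label{thm:translate}
Let the activation be the ReLU, let the only training image $x$ be $k$-generic, and let $2\le L\le s^2$. If $p$ and $p+h$ lie in $[s/4,3s/4]^2$, then
\[
|F(S_hx)(p)-(S_hx)(p)|\le s^{C(k)}e^{-cs^2/L}\|x\|_\infty .
\]
\end{theorem}

The next theorem closes the remaining logarithmic gap. For white noise that fades towards the edges of the image, it also gives the exact location of the transition.

\begin{theorem}\label{thm:cutoff}
Let the activation be the ReLU. Let the only training image be $x=\xi\sqrt\nu$, where the $\xi(p)$ are independent uniform signs, so that $\|x\|=1$ and $\|x\|_\nu$ is not random. Put
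\[
L_*=\pi^{-2}s^2\log s .
\]
For all sufficiently large $s$:
\begin{enumerate}
\item[(a)] If $L\ge L_*+ts^2$ with $t\ge0$, then every nonrandom input $z$ with $\|z\|_\nu=\|x\|_\nu$ satisfies
\[
\E\|F(z)-x\|\le C(e^{-ct}+s^{-1/6}).
\]
\item[(b)] If $2s^{3/2}\le L\le L_*-s^2$, then some such input satisfies $\E\dist(F(z),\spn(x))\ge c$.
\end{enumerate}
\end{theorem}

Both proofs are in Supplementary Material~\ref{app:lower}. Near the center of the image, the logarithmic slopes of $\nu$ at adjacent pixels differ by order $s^{-2}$. At depth $L$ the input can still change the slope by order $s^{-1}e^{-\pi^2L/s^2}$. These two quantities agree at $L_*$. Below that depth, a suitable input makes the network mistake pixels for their neighbors, and on a central strip it outputs a shifted copy of the training image.

\begin{corollary}
For ReLU networks and every sufficiently small fixed $\epsilon>0$, we have $L_\epsilon(s)=\Theta(s^2\log s)$.
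\end{corollary}

\begin{proof}
Theorem~\ref{thm:relu} gives the upper bound. By Theorem~\ref{thm:cutoff}(b), at depth $\lfloor L_*-s^2\rfloor$ some choice of signs has $\err(F)\ge c$.
\end{proof}

\section{Robustness of Memorization}\label{sec:robust}

The proofs for this section are in Supplementary Material~\ref{app:robust}.

\medskip
\noindent\textbf{Effect of Biases.} With biases and small weights, the input is forgotten at an exponential rate \cite{Schoenholz}. We show that the positional code survives this, and that memorization then takes its strongest form.

\begin{theorem}\label{thm:bias}
Let $0<\chi<1$ and $\beta>0$, with either activation, and train on any single image $x$. If $L\ge s$, then for all $z,z'$,
\[
\|F(z)-F(z')\|_\infty\le4\beta^{-1}(18/\chi)^{s/2}\,\chi^{L/2}\,\|x\|\,\|z-z'\|_\infty .
\]
Hence, if $\|x\|_\infty\le1$ and $L\ge C(\chi,\beta)\,s$, then $F$ is a contraction and its iterates converge to $x$ from every input.
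\end{theorem}

The order $s$ is optimal. If the squares of radius $L$ around $p$ and $p+h$ lie in $\Lambda$, then every network that fits $x$ satisfies $f(S_hx)(p)=x(p+h)$. For the indicator of $o$, this rules out a contraction in $\|\cdot\|_\infty$ when $L<s/2-2$.

\medskip
\noindent\textbf{Effect of Initialization.} Suppose instead that the last layer is Gaussian too, and that the initial output is subtracted from the network. The wide limit is then \eqref{eq:F} with $K^L$ replaced by the neural tangent kernel $\Theta^L$ \cite{Jacot,Arora}. For linear networks $\Theta^L=LK^L$, so Section~\ref{sec:linear} is unchanged. For the ReLU,
\[
\Theta^1=K^1,\qquad \Theta^{l+1}=K^{l+1}+\cA\big(\kappa'(R^l)\circ\Theta^l\big),
\]
where $\circ$ is the entrywise product. Polynomial depth is still sufficient, although we do not claim that the following exponent is sharp.

\begin{theorem}\label{thm:ntk}
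Under the assumptions of Theorem~\ref{thm:relu}, define $F$ with $\Theta^L$ in place of $K^L$. There is $C=C(n,\delta)$ such that $\err(F)\le Cs^{11/3}/L$ whenever $L\ge Cs^{8/3}$.
\end{theorem}

\noindent\textbf{Effect of Padding.} A network with circular padding commutes with cyclic translations, whatever its weights. If it fits the training images, it also fixes all their cyclic translates. So it does not memorize at any depth, unless the span of the training images is itself translation invariant.

\section{Conclusions and Future Work}

We have proved that depth alone, without downsampling, makes wide zero-padded convolutional autoencoders memorize. The depth required has order $s^3$ for linear networks and $s^2\log s$ for ReLU networks. With biases and small weights it has order $s$ for a single image. So in the absence of biases, a receptive field that covers the image is far from enough: the network must also be deep enough to tell adjacent positions apart.

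Several questions remain. We obtained the constant $\pi^{-2}$ for one ensemble of images; for arbitrary images our upper bound has an unspecified constant. For two or more training images we proved concentration on their span, and did not prove that iteration converges to individual images. It would also be valuable to determine how the thresholds change under downsampling, and at finite width, where features are learned.

\begin{thebibliography}{99}
\bibitem{Arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
\bibitem{Chizat} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{Cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{Hayou} S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
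\bibitem{Islam} M.~A.~Islam, S.~Jia and N.~Bruce. How much position information do convolutional neural networks encode? \emph{ICLR}, 2020.
\bibitem{Jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{Jiang} Y.~Jiang and C.~Pehlevan. Associative memory in iterated overparameterized sigmoid autoencoders. \emph{ICML}, 2020.
\bibitem{Kamb} M.~Kamb and S.~Ganguli. An analytic theory of creativity in convolutional diffusion models. arXiv:2412.20292.
\bibitem{Nguyen} Q.~Nguyen, M.~Mondelli and G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. \emph{ICML}, 2021.
\bibitem{Nichani} E.~Nichani, A.~Radhakrishnan and C.~Uhler. Increasing depth leads to U-shaped test risk in over-parameterized convolutional networks. arXiv:2010.09610.
\bibitem{Novak} R.~Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. \emph{ICLR}, 2019.
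\bibitem{RBU} A.~Radhakrishnan, M.~Belkin and C.~Uhler. Overparameterized neural networks implement associative memory. \emph{PNAS}, 117(44):27162--27170, 2020.
\bibitem{RYBU} A.~Radhakrishnan, K.~Yang, M.~Belkin and C.~Uhler. Memorization in overparameterized autoencoders. arXiv:1810.10333.
\bibitem{Schoenholz} S.~Schoenholz, J.~Gilmer, S.~Ganguli and J.~Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.
\bibitem{Xiao} L.~Xiao, Y.~Bahri, J.~Sohl-Dickstein, S.~Schoenholz and J.~Pennington. Dynamical isometry and a mean field theory of CNNs. \emph{ICML}, 2018.
\bibitem{Zhang} C.~Zhang, S.~Bengio, M.~Hardt, M.~Mozer and Y.~Singer. Identity crisis: memorization and generalization under extreme overparameterization. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Gradient Descent in Wide Networks}\label{app:gd}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Here constants may depend on everything except $m$ and the iteration number. Write $f(z)=\Phi_W(z)\theta$, where $\theta$ holds the last layer and $W$ the other parameters. Given layer $l$, the channels of a hidden layer $l+1$ are initially independent Gaussian vectors. Applying the law of large numbers layer by layer gives $\Phi_{W_0}(z)\Phi_{W_0}(x)^T\to K^L(z,x)$ in probability.

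With probability tending to $1$, every initial matrix $W^l_a$ and vector $b^l$ has norm at most $3\sqrt m$. Let $\|W-W_0\|\le1$ and let $z$ range over a compact set. By induction on $l<L$, the layer $u^l$ has norm at most $C\sqrt m$, is $C$-Lipschitz in $W$, and is $C\sqrt m$-Lipschitz in $z$. So $\Phi_W(z)$ is bounded, $C/\sqrt m$-Lipschitz in $W$, and $C$-Lipschitz in $z$. The same induction bounds its back-propagated derivative in $W$ by $C/\sqrt m$, for any convention $\sigma'(0)\in[0,\sqrt2]$.

Let $\eta$ be the step size and $k_0=\lmin(\bK)$. Let $\Phi_t$ stack the matrices $\Phi_{W_t}(x_i)$, and put $r_t=\Phi_t\theta_t-\bx$. Suppose that $\|r_j\|\le(1-\eta k_0/4)^j\|r_0\|$ for $j\le t$. Summing the updates gives $\|\theta_j\|\le C$, $\|W_j-W_0\|\le C/\sqrt m$ and $\|\Phi_j-\Phi_0\|\le C/m$ for $j\le t+1$. For large $m$, the spectrum of $\Phi_t\Phi_t^T$ therefore lies in $[k_0/2,2\|\bK\|]$. Now
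\[
r_{t+1}=(I-\eta\Phi_t\Phi_t^T)r_t+(\Phi_{t+1}-\Phi_t)\theta_{t+1},
\]
and the last term has norm at most $C\eta\|r_t\|/m$. This closes the induction, so the parameters converge and the loss tends to zero.

Put $\alpha=-\eta\sum_tr_t$. Then $\theta_\infty=\Phi_0^T\alpha+O(1/m)$ and $\bx=\Phi_0\Phi_0^T\alpha+O(1/m)$. Hence $\alpha\to\bK^{-1}\bx$ and $f(z)\to F(z)$ in probability. The Lipschitz bound in $z$ makes the convergence uniform on compact sets.
\end{proof}

We record one consequence of \eqref{eq:F}. Choose vectors $\psi^l_{z,p}$ in a Hilbert space with $\langle\psi^l_{z,p},\psi^l_{x,q}\rangle=K^l(z,x)(p,q)$. Then $F(z)(p)$ is the inner product of $\psi^L_{z,p}$ with a fixed vector of squared norm $\bx^T\bK^{-1}\bx$. Therefore
\begin{equation}\label{eq:cs}
|F(z)(p)-F(z')(q)|\le(\bx^T\bK^{-1}\bx)^{1/2}\,\|\psi^L_{z,p}-\psi^L_{z',q}\| .
\end{equation}

\section{The Killed Random Walk}\label{app:walk}

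For $|h_1|,|h_2|<s$, let $\Lambda_h=\{p\in\Lambda:p+h\in\Lambda\}$. The \emph{$h$-th diagonal} of a matrix $X$ is the function $p\mapsto X(p,p+h)$ on $\Lambda_h$. The norm of $X$ is at most the sum over $h$ of the largest modulus on its $h$-th diagonal.

As observed in \cite{Nichani}, $\cA$ acts on the $h$-th diagonal by the matrix $P_h$ with entries $P_h(p,r)=\frac19$ if $r-p\in A$, and $0$ otherwise, for $p,r\in\Lambda_h$. It is the tensor product of two tridiagonal matrices of sizes $t=s-|h_1|$ and $t=s-|h_2|$, with eigenvalues and unit eigenvectors
\[
\mu_{t,j}=\frac13\Big(1+2\cos\frac{j\pi}{t+1}\Big),\qquad
\phi_{t,j}(k)=\sqrt{\frac2{t+1}}\,\sin\frac{j\pi k}{t+1},\qquad 1\le j\le t .
\]
Let $\lambda_h$ be the top eigenvalue of $P_h$ and $\varphi_h$ its positive unit eigenvector. We drop the index when $h=0$. Thus $\nu=\varphi/\|\varphi\|_1$.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
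\item[(a)] For $l\ge s^2$, $P_h^l(p,r)=\lambda_h^l\varphi_h(p)\varphi_h(r)(1+O(e^{-cl/s^2}))$.
\item[(b)] $\lambda_h/\lambda\le e^{-c|h|/s^3}$. For fixed $h$ and $s\to\infty$, $\log(\lambda/\lambda_h)=(2\pi^2/3+o(1))|h|/s^3$.
\item[(c)] $\varphi_h(p)\le C(1+|h|)^3\min(\varphi(p),\varphi(p+h))$. For fixed $h$ and $s\to\infty$, the ratios of $\varphi_h(p)$, $\varphi(p)$ and $\varphi(p+h)$ tend to $1$, uniformly over $p$ at distance at least $\sqrt s$ from the boundary.
\item[(d)] $P^l(p,p)\ge\lambda^l\varphi(p)^2/9$ for all $l$. The same bound holds in one dimension.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $2\le j\le t$ we have $\mu_{t,1}-\mu_{t,j}\ge cj^2/s^2$, $\mu_{t,1}\in[2/3,1]$ and $\mu_{t,j}\ge-1/3$. Hence
\begin{equation}\label{eq:modes}
|\mu_{t,j}|/\mu_{t,1}\le e^{-cj^2/s^2}.
\end{equation}
Also $|\phi_{t,j}|\le j\phi_{t,1}$. In each coordinate, the relative error in the spectral expansion is thus at most $\sum_{j\ge2}j^2e^{-cj^2l/s^2}$.

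(b) The derivative of $\mu_{t,1}$ in $t$ is $\frac{2\pi}{3(t+1)^2}\sin\frac{\pi}{t+1}$. It is at least $c/s^3$ on $[1,s]$, and it is $(2\pi^2/3+o(1))/s^3$ for $t=s-O(1)$.

(c) The value $\sin\frac{\pi k}{t+1}$ lies between $2$ and $\pi$ times $\min(k,t+1-k)/(t+1)$. In each coordinate, $p$ is at least as close to the exterior of $\Lambda_h$ as $p$ and $p+h$ are to the exterior of $\Lambda$. Since $(s+1)/(t+1)\le1+|h|$, each coordinate contributes a factor of at most $\frac\pi2(1+|h|)^{3/2}$. In the second statement, the sines differ by $O(1/s)$ and are at least $c/\sqrt s$.

(d) For even $l$, all terms of the spectral expansion are nonnegative. For odd $l$, use $P^l(p,p)\ge P^{l-1}(p,p)/9$.
\end{proof}

\section{Proofs for Linear Autoencoders}\label{app:lin}

In the linear case $K^L(z,x)(p,p+h)=\sum_rP_h^L(p,r)z(r)x(r+h)$. Formula \eqref{eq:F} is unchanged if each block $K^L$ is replaced by
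\[
\tilde K=\lambda^{-L}\|\varphi\|_1^{-1}K^L\diag(\varphi)^{-1}.
\]
For $L\ge s^2$, Lemma~\ref{lem:walk}(a) gives
\begin{equation}\label{eq:tildeK}
\tilde K(z,x)(p,p+h)=\Big(\frac{\lambda_h}{\lambda}\Big)^L\frac{\varphi_h(p)}{\varphi(p+h)}\sum_{r\in\Lambda_h}\frac{\varphi_h(r)}{\|\varphi\|_1}\,z(r)x(r+h)\big(1+O(e^{-cL/s^2})\big).
\end{equation}
By parts (b) and (c) of the lemma and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
|\tilde K(z,x)(p,p+h)|\le C(1+|h|)^6e^{-c|h|L/s^3}\|z\|_\nu\|x\|_\nu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Use \eqref{eq:tildeK} for $h=0$ and sum \eqref{eq:tail} over $h\ne0$. For $L\ge s^3$ this gives
\[
\|\tilde K(z,x)-\langle z,x\rangle_\nu I\|\le\varepsilon\|z\|_\nu\|x\|_\nu,\qquad \varepsilon=Ce^{-cL/s^3}.
\]
Let $G$ be the Gram matrix and $k=(\langle z,x_i\rangle_\nu)_i$. The block matrix $\tilde\bK$ is within $n\varepsilon$ of $G\otimes I$, and $n\varepsilon\le\delta/2$ by the assumption on $L$. So its inverse exists, has norm at most $2/\delta$, and is within $2n\varepsilon/\delta^2$ of $G^{-1}\otimes I$. The block row $(\tilde K(z,x_i))_i$ is within $\sqrt n\,\varepsilon\|z\|_\nu$ of $k^T\otimes I$, and $\|k\|\le\sqrt n\|z\|_\nu$. Since $(k^TG^{-1}\otimes I)\bx=\Pi z$ and $\delta\le1$, we obtain $\|F(z)-\Pi z\|\le4n^{3/2}\delta^{-2}\varepsilon\|z\|_\nu\|\bx\|$.
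\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linsharp}]
(a) Since $L/s^3\to\tau>0$, the bound \eqref{eq:tail} is summable in $h$ uniformly in $s$. We may therefore take limits one diagonal at a time. For fixed $h$, the sum $\sum_r\varphi_h(r)\|\varphi\|_1^{-1}x_i(r)x_j(r+h)$ equals $1$ if $i=j$ and $h=0$. Otherwise its terms are centered and uncorrelated, and its variance is $O(s^{-2})$. Hence $\|\tilde\bK-I\|\to0$ in probability. As $\|x_i\|=s$ and $\|z\|_\nu\le C\|z\|/s$, it follows that
\[
F(z)=\sum\nolimits_i\tilde K(z,x_i)x_i+o(\|z\|),
\]
uniformly in $z$. For fixed $h$, the ratios $\varphi_h(p)/\varphi(p+h)$ and $\varphi_h(r)/\varphi(r)$ are bounded, and they tend to $1$ outside $o(s^2)$ pixels. By \eqref{eq:tildeK}, the $h$-th diagonal thus contributes $\rho^{|h|}\langle z,S_hx_i\rangle_\nu S_hx_i+o(\|z\|)$. This proves the first claim.

For $\iota=(i,h)$, put $y_\iota=S_hx_i/s$ and $\ell_\iota=s\langle\cdot,S_hx_i\rangle_\nu$. These vectors and functionals have norms at most $C$. The same variance computation shows that $\ell_\iota(y_{\iota'})$ tends to $1$ if $\iota=\iota'$ and to $0$ otherwise. Fix $H$. After an $o(1)$ change of the functionals, the system with $|h|\le H$ is exactly biorthogonal. The operator $F_H=\sum_{|h|\le H,\,i}\rho^{|h|}y_\iota\ell_\iota$ then has nonzero eigenvalues $\rho^{|h|}$, and
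\[
(\zeta-F_H)^{-1}=\frac{I}{\zeta}+\sum_{|h|\le H,\,i}\frac{\rho^{|h|}}{\zeta(\zeta-\rho^{|h|})}\,y_\iota\ell_\iota .
\]
This resolvent is bounded uniformly in $H$ and large $s$ when $\zeta$ stays a fixed distance from $\{0,1,\rho,\rho^2,\dots\}$. Moreover $\|F-F_H\|\le o(1)+Cn\sum_{|h|>H}\rho^{|h|}$. So for large $H$ and then large $s$, no such $\zeta$ is an eigenvalue of any operator on the segment from $F_H$ to $F$. Continuity of eigenvalues along the segment gives the second claim, because $4k$ vectors $h$ have $|h|=k\ge1$.

(b) Here $\bK=\diag(P^L(\cdot,o))$, which is positive definite for $L\ge s$. For $p=o-h$, formula \eqref{eq:F} reads
\[
F(z)(p)=\frac{P_h^L(p,p)}{P^L(o,o)}\,z(p).
\]
Fix a large number $D$. For $L\ge Ds^2$, Lemma~\ref{lem:walk} gives the claim with error $O(e^{-cD})+o(1)$. Since $D$ is arbitrary, it remains to show that the ratio tends to $1$ uniformly for $L\le Ds^2$.

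The numerator and denominator are the probabilities that the walk returns to $o$ at time $L$ without leaving $\Lambda\cap(\Lambda+h)$ and $\Lambda$, respectively. Both factor over the coordinates, so we work in one dimension. The denominator is at least $c(D)/s$ by Lemma~\ref{lem:walk}(d). Let $Q_L$ be the law of the free walk at time $L$, and let $d\ge s/2$ be the distance from $o$ to the exterior on the shortened side. By reflection, the two probabilities differ by at most $Q_L(2d-2|h|)-Q_L(2d)$. For $L\le s^{3/2}$ this is at most $e^{-c\sqrt s}$, by Hoeffding's inequality. For $L\ge s^{3/2}$, Fourier inversion bounds it by $C|h|\int|t|e^{-cLt^2}dt\le C|h|s^{-3/2}$. In both cases it is $o(1/s)$.
\end{proof}

\section{Correlations in ReLU Networks}\label{app:corr}

Since $\kappa'(t)=\frac12+\frac1\pi\arcsin t$, we have $\kappa(t)=\sum_j\kappa_jt^j$ with $\kappa_j\ge0$, $\sum_j\kappa_j=1$, $\kappa_1=\frac12$, and $\kappa_j\ge cj^{-5/2}$ for even $j\ge2$. The function $g(u)=1-\kappa(1-u)$ maps $[0,2]$ onto $[0,1]$. It is increasing and concave, hence subadditive, and
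\begin{equation}\label{eq:g}
1-g'(u)\asymp u^{1/2},\qquad u-g(u)\asymp u^{3/2}.
\end{equation}
Let $g_0=2$ and $g_{k+1}=g(g_k)$. By \eqref{eq:g} and $g(u)\ge u/2$, we have $g_{k+1}^{-1/2}-g_k^{-1/2}\asymp1$. So $g_k\asymp(k+1)^{-2}$.

For both activations the variances are $v^z_l=P^lz^2$. Extend them by zero outside $\Lambda$, and define probability vectors on $A$ and their squared Hellinger distance by
\[
\omega^z_{l,p}(a)=\frac{v^z_l(p+a)}{9\,v^z_{l+1}(p)},\qquad
H(\omega,\omega')=\frac12\sum_a\Big(\sqrt{\omega(a)}-\sqrt{\omega'(a)}\Big)^2 .
\]
Put $U^l=1-R^l(z,x)$ entrywise. For $l\ge1$, recursion \eqref{eq:K} becomes
\begin{equation}\label{eq:U}
U^{l+1}(p,q)=H(\omega^z_{l,p},\omega^x_{l,q})+\sum_a\sqrt{\omega^z_{l,p}(a)\,\omega^x_{l,q}(a)}\;g\big(U^l(p+a,q+a)\big).
\end{equation}
The weights in the sum add up to $1-H$. Correlations are defined where both variances are positive, and only such entries receive positive weight. The recursion involves one diagonal at a time, and $R^l\ge0$ entrywise for $l\ge2$. The linear network obeys the same recursion with $g$ replaced by the identity.

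\begin{lemma}\label{lem:scalar}
Run \eqref{eq:U} for $T\ge1$ steps on one diagonal, from any values in $[0,2]$. Let $0\le\eta\le1$.
\begin{enumerate}
\item[(a)] If all the terms $H$ are at most $\eta$, the result is at most $C(\eta^{2/3}+T^{-2})$.
\item[(b)] If all the terms $H$ are at least $\eta$ and $T\ge\eta^{-1/3}$, the result is at least $c\eta^{2/3}$.
\item[(c)] Two runs with the same weights end within $CT^{-2}$ of each other. If all the terms $H$ are at least $\eta$, they end within $C\exp(-c\eta^{1/3}T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y_*\le C\eta^{2/3}$ solve $y_*-g(y_*)=\eta$, and let $X_k=(U-y_*-g_k)_+$ be the excess after $k$ steps. Subadditivity gives $g(U)\le g(y_*)+g_{k+1}+X_k$. So at every entry where $H\le\eta$,
\begin{equation}\label{eq:excess}
X_{k+1}(p,q)\le\sum_a\sqrt{\omega^z_{l,p}(a)\,\omega^x_{l,q}(a)}\;X_k(p+a,q+a).
\end{equation}
Since $X_0=0$, we get $X_T=0$.

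(b) Let $y\le c_0\eta^{2/3}$ be a lower bound for $U$ at one step. At the next step $U\ge\eta+(1-\eta)g(y)$, which is at least $y+\eta/2$ if $c_0$ is small, by \eqref{eq:g}. After $T$ steps, $U\ge\min(c_0\eta^{2/3},T\eta/2)$.

(c) Since $|g(u)-g(u')|\le g(|u-u'|)$, the difference is at most $g_T$. In the second case, after $\lceil\eta^{-1/3}\rceil$ steps both runs stay above $c\eta^{2/3}$ by (b). There $g'\le1-c\eta^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $\bR^l=(R^l(x_i,x_j))_{i,j}$, and consider layers $l\ge1$ in which all variances are positive. Then $\lmin(\bR^{l+1})\ge g(\lmin(\bR^l))$. Suppose further that, for some integer $J\ge1$ and for $L-T\le l<L$, the $J$-th powers of the moduli of the off-diagonal entries in each row of $\bR^l$ sum to at most $1/2$. Then
\[
\lmin(\bR^L)\ge c\min(J^{-1},TJ^{-3/2}).
\]
\end{lemma}

\begin{proof}
We have $\bR^{l+1}=\sum_aV_a\kappa(\bR^l)V_a^T$, where $\kappa$ acts entrywise and $V_a$ has entry $\omega^{x_i}_{l,p}(a)^{1/2}$ in position $((i,p),(i,p+a))$. Since $\sum_aV_aV_a^T=I$, it follows that $\lmin(\bR^{l+1})\ge\lmin(\kappa(\bR^l))$.

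Suppose that $\bR=\bR^l\succeq yI$ with $0\le y\le1$. By the Schur product theorem, its entrywise powers satisfy
\[
\bR^{\circ j}=(\bR-yI)^{\circ j}+(1-(1-y)^j)I\succeq(1-(1-y)^j)I .
\]
Summing with weights $\kappa_j$ gives $\kappa(\bR)\succeq g(y)I$.

Under the further assumption, $\bR^{\circ j}\succeq I/2$ for $j\ge J$ by diagonal dominance. If $y\le1/(8J)$, this improves the previous bound by at least $1/4$ for each $j\in[J,2J]$. Thus $\kappa(\bR)\succeq(y-Cy^{3/2}+c_1J^{-3/2})I$. If $y\le c_2/J$ with $c_2$ small, the lower bound therefore grows by at least $c_1J^{-3/2}/2$ in one layer. Induction gives the claim.
\end{proof}

The image $\sqrt\nu$ has variances $\lambda^l\nu$. Its weights are the same in every layer, namely
\[
\omega_p(a)=\frac{\varphi(p+a)}{9\lambda\varphi(p)}.
\]
We call these the \emph{stationary weights}. The positional code has correlation matrix $M=R^L(\sqrt\nu,\sqrt\nu)$. Put $\Delta=\pi/(s+1)$.

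\begin{lemma}\label{lem:M}
We have $H(\omega_p,\omega_{p+h})\ge c|h|^2s^{-4}$. If $L\ge Cs^{4/3}$, then
\[
0\le M(p,p+h)\le1-c|h|^{4/3}s^{-8/3},\qquad \lmin(M)\ge cs^{-8/3}.
\]
\end{lemma}

\begin{proof}
The measure $\omega_p$ is a product, and its $i$-th factor is
\begin{equation}\label{eq:factor}
a_i\mapsto\frac{\cos(a_i\Delta)+a_i\sin\Delta\,\cot(\Delta p_i)}{3\mu_{s,1}} .
\end{equation}
This factor has mean $2\sin\Delta\cot(\Delta p_i)/(3\mu_{s,1})$. Since $|\cot'|\ge1$, the means at $p$ and $p+h$ differ by at least $c|h_i|/s^2$. They also differ by at most $\|\omega_p-\omega_{p+h}\|_1\le\sqrt{8H}$. This proves the first claim, and Lemma~\ref{lem:scalar}(b) gives the second in every layer $l\ge Cs^{4/3}$. Finally apply Lemma~\ref{lem:eig} with $T=\lceil s^{4/3}\rceil$ and $J=\lceil C_1s^{8/3}\rceil$, where $C_1$ is so large that $\sum_{h\ne0}\exp(-cC_1|h|^{4/3})\le1/2$.
\end{proof}

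Let $\gamma=\log(\mu_{s,1}/\mu_{s,2})$. Then $\gamma\asymp s^{-2}$ and $\gamma=\pi^2s^{-2}+O(s^{-3})$.

\begin{lemma}\label{lem:var}
For every $z\ne0$ and $l\ge Cs^2$,
\[
v^z_l=\lambda^l\|\varphi\|_1^2\,\|z\|_\nu^2\,\nu\,\big(1+O(e^{-\gamma l})\big),\qquad
\omega^z_{l,p}(a)=\omega_p(a)\big(1+O(e^{-\gamma l}/s)\big).
\]
In particular $H(\omega^z_{l,p},\omega_p)\le Ce^{-2\gamma l}s^{-2}$.
\end{lemma}

\begin{proof}
Let $r_l=v^z_l/(\lambda^l\langle\varphi,z^2\rangle\varphi)$. Expanding in eigenvectors of $P$ gives
\[
r_l(p)=\sum_{j_1,j_2}d_j\prod_{i=1}^2\Big(\frac{\mu_{s,j_i}}{\mu_{s,1}}\Big)^l\frac{\sin(j_i\Delta p_i)}{\sin(\Delta p_i)} .
\]
Here $d_{(1,1)}=1$, and $|d_j|\le j_1j_2$ because $z^2\ge0$. The function $\sin(jt)/\sin t$ is bounded by $j$ and is $j^2$-Lipschitz. For $j\ge2$ we have $|\mu_{s,j}|\le\mu_{s,2}$, so \eqref{eq:modes} gives
\[
(|\mu_{s,j}|/\mu_{s,1})^l\le e^{-\gamma(l-s^2)}e^{-cj^2}\le Ce^{-\gamma l}e^{-cj^2}.
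\]
Hence $r_l=1+O(e^{-\gamma l})$, and $r_l$ changes by $O(e^{-\gamma l}/s)$ between neighboring pixels. It remains to note that $\omega^z_{l,p}(a)$ is proportional to $\omega_p(a)r_l(p+a)$.
\end{proof}

\section{Deep ReLU Autoencoders Memorize}\label{app:relu}

Call a quantity \emph{negligible} if it is $O(s^CL^Ce^{-cL/s^2})$. If $L\ge C_0s^2\log s$ with $C_0$ large enough, a negligible quantity is smaller than any prescribed constant multiple of $L^{-2}$. The next lemma says that the inputs then enter the correlations through a single number.

\begin{lemma}\label{lem:structure}
Let $L\ge Cs^2\log s$ and $\|z\|_\nu=\|x\|_\nu=1$. Put $u(z,x)=1-R^L(z,x)(o,o)$. Then
\[
R^L(z,x)=M-u(z,x)I+E,
\]
where $\|E\|$ is negligible. Moreover $u(z,x)\le CL^{-2}$, and $u(z,x)\ge c\|z-x\|_\nu^2L^{-2}$ up to a negligible error.
\end{lemma}

\begin{proof}
From layer $\lfloor L/4\rfloor$ on, replace the weights in \eqref{eq:U} by the stationary ones. By Lemma~\ref{lem:var}, this changes each step by $O(e^{-\gamma L/4})$. Each step is $1$-Lipschitz in the maximum norm, so the total change is negligible. We study the modified recursion. On each diagonal $h\ne0$, Lemmas~\ref{lem:scalar}(c) and~\ref{lem:M} show that its correlations agree with $M$ up to $C\exp(-cLs^{-4/3})$, which is negligible.

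On the main diagonal $H=0$. Writing $U^l(p)$ for $U^l(p,p)$, we have
\[
U^{l+1}(p)=\sum\nolimits_a\omega_p(a)\,g(U^l(p+a)).
\]
By Lemma~\ref{lem:scalar}(a), $U^l\le CL^{-2}$ for $l\ge L/2$. On this range of values, $g'\ge1-C/L$. The Markov chain with steps $\omega_p$ has $k$-step transition probabilities $P^k(p,r)\varphi(r)/(\lambda^k\varphi(p))$. By Lemma~\ref{lem:walk}(a), they are at least $\varphi(r)^2/2$ for $k=\lceil Cs^2\rceil$.

Consider $k$ consecutive layers starting at $l\ge L/2$. Let $y_0$ and $Y_0$ be the minimum and maximum of $U^l$, and let $y_j,Y_j$ be their iterates under $g$. Then $y_j\le U^{l+j}\le Y_j$. The lower bound on $g'$ and $(1-C/L)^k\ge c$ give, for every $p$,
\[
U^{l+k}(p)-y_k\ge c\sum_r\varphi(r)^2(U^l(r)-y_0),\qquad
Y_k-U^{l+k}(p)\ge c\sum_r\varphi(r)^2(Y_0-U^l(r)).
\]
Add the first inequality at a minimizer to the second at a maximizer. Since $Y_k-y_k\le Y_0-y_0$, the oscillation of $U^{l+k}$ is at most $(1-c)(Y_0-y_0)$. There are order $L/s^2$ such blocks of layers, so the oscillation of $U^L$ is negligible. This proves the decomposition and the upper bound on $u$.

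For the lower bound, compare the original recursion with its linear version $U_{\rm lin}$. We claim that $U^l\ge g_{l-1}U^l_{\rm lin}/2$. For $l=1$ this is an equality. The induction step follows from \eqref{eq:U}, from $H\ge g_lH/2$, and from the concavity bound $g(tg_{l-1})\ge tg_l$ for $t\in[0,1]$. Finally, Lemma~\ref{lem:walk}(a) gives
\[
U^L_{\rm lin}(o,o)=1-\langle z,x\rangle_\nu+O(e^{-cL/s^2})=\tfrac12\|z-x\|_\nu^2+O(e^{-cL/s^2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Constants may now depend on $n$ and $\delta$. By homogeneity, assume $\|z\|_\nu=1$.

\emph{Step 1: the least eigenvalue.} Apply Lemmas~\ref{lem:M} and~\ref{lem:structure} at each depth $l\in[L/2,L]$. The entries of $\bR^l$ are nonnegative. Those joining the same pixel in different images are at most $1-cL^{-2}$. Those joining pixels at displacement $h\ne0$ are at most $1-c|h|^{4/3}s^{-8/3}$. So the assumption of Lemma~\ref{lem:eig} holds with $J=\lceil CL^2\rceil$ and $T=\lfloor L/2\rfloor$, and
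\begin{equation}\label{eq:blockeig}
\lmin(\bR^L)\ge cL^{-2}.
\end{equation}

\emph{Step 2: the coefficients.} Let $\Gamma=(u(x_i,x_j))_{i,j}$. This matrix is symmetric with entries $O(L^{-2})$, and $\bR^L=\one\one^T\otimes M-\Gamma\otimes I$ up to a negligible error. By \eqref{eq:blockeig}, $-\zeta^T\Gamma\zeta\ge cL^{-2}\|\zeta\|^2$ for all $\zeta\perp\one$. Hence, for each $k\in\R^n$ with entries $O(L^{-2})$, the system
\begin{equation}\label{eq:w}
\Gamma w=k+b\one,\qquad\one^Tw=1
\end{equation}
has a solution with $\|w\|\le C$ and $|b|\le CL^{-2}$. To see this, write $w=\one/n+\zeta$ and project the first equation onto $\one^\perp$.

\emph{Step 3: the output.} Put $y_i=x_i/\sqrt{v^{x_i}_L}$ and $Y=\max_i\|y_i\|$. Let $(\alpha_i)=(\bR^L)^{-1}(y_i)$ and $\bar\alpha=\sum_i\alpha_i$. By \eqref{eq:blockeig}, $\|\alpha_i\|\le CL^2Y$. Write $\approx$ for equality up to $Y$ times a negligible error. Lemma~\ref{lem:structure} gives
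\[
y_j\approx M\bar\alpha-\sum_i\Gamma_{ji}\alpha_i,\qquad
\frac{F(z)}{\sqrt{v^z_L}}\approx M\bar\alpha-\sum_iu(z,x_i)\alpha_i .
\]
So any solution of \eqref{eq:w} as above satisfies
\[
\sum\nolimits_jw_jy_j\approx M\bar\alpha-\sum\nolimits_ik_i\alpha_i-b\bar\alpha .
\]
First take $k=0$. Since $\lmin(M)\ge cs^{-8/3}\ge2|b|$, we get $\|\bar\alpha\|\le Cs^{8/3}Y$. Then take $k_i=u(z,x_i)$, which gives
\[
\Big\|\frac{F(z)}{\sqrt{v^z_L}}-\sum_jw_jy_j\Big\|\le Cs^{8/3}L^{-2}Y .
\]
Multiply by $\sqrt{v_L^z}$. By Lemma~\ref{lem:var}, $\sqrt{v^z_L}\,y_j$ equals $x_j$ up to a negligible relative error, and
\begin{equation}\label{eq:unnorm}
Y\max_p\sqrt{v^z_L(p)}\le C\sqrt{\max\nu/\min\nu}\,\max_j\|x_j\|\le Cs\max_j\|x_j\| .
\end{equation}
This proves the theorem.
\end{proof}

\section{Translates and the Cutoff in ReLU Autoencoders}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:translate}]
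The entries of $R^1(x,x)$ are the cosines between patches. Lemma~\ref{lem:eig}, with $T=1$ and $J=\lceil s^k\log(2s^2)\rceil$, gives $\lmin(R^2)\ge cJ^{-3/2}$. Its first part and the concavity of $g$ then give $\lmin(R^L)\ge cJ^{-3/2}L^{-2}$. By Lemma~\ref{lem:walk}(d) and $L\le s^2$, we have $v^x_L(p)\ge P^L(p,p)x(p)^2\ge cs^{-6}x(p)^2$. Therefore $x^T\bK^{-1}x\le s^{C(k)}$.

For $r\in\Lambda_h$ put $D_l(r)=\|\psi^l_{S_hx,r}-\psi^l_{x,r+h}\|^2$, and put $D_0=0$. Always $D_l\le4\|x\|_\infty^2$. If $r+A\subset\Lambda_h$, then $D_{l+1}(r)\le\frac19\sum_aD_l(r+a)$, because $\kappa(t)\ge t$. So $D_L(p)$ is at most $4\|x\|_\infty^2$ times the probability that the free walk from $p$ reaches the edge of $\Lambda_h$ within $L$ steps. By the maximal Hoeffding inequality, this probability is at most $Ce^{-cs^2/L}$. Now apply \eqref{eq:cs} and $F(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
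Put $T=\lceil s^{3/2}\rceil$. In both parts the input will satisfy
\begin{equation}\label{eq:input}
v^z_L=\lambda^L\nu\,(1+O(1/s)),\qquad H(\omega^z_{l,p},\omega_p)\le Cs^{-4}\quad(L-T\le l<L,\ p\in\Lambda).
\end{equation}
We first draw two consequences of \eqref{eq:input}.

\emph{Step 1: the kernel forgets the signs.} Let $N=R^L(z,\sqrt\nu)$ and $B=NM^{-1}$. These matrices are not random. Since $x^2=\nu$, the image $x$ has the stationary weights in every layer. By Lemmas~\ref{lem:scalar}(c) and~\ref{lem:M}, the entries of $R^L(x,x)-M$ are $O(\exp(-cs^{1/6}))$; those on the main diagonal vanish. In particular $\bK$ is positive definite.

Since $\sqrt H$ is a metric, \eqref{eq:input} and Lemma~\ref{lem:M} give $H(\omega^z_{l,p},\omega_{p+h})\ge s^{-4}$ once $|h|$ exceeds a constant. On these diagonals, $R^L(z,x)-N$ is also $O(\exp(-cs^{1/6}))$. On the boundedly many other diagonals it is $O(T^{-2})=O(s^{-3})$, again by Lemma~\ref{lem:scalar}(c). As $\|M^{-1}\|\le Cs^{8/3}$ and $\|N\|\le s^2$,
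\[
\|R^L(z,x)R^L(x,x)^{-1}-B\|\le Cs^{-1/3}.
\]
Now $x/\sqrt{v^x_L}=\lambda^{-L/2}\xi$, $\|\xi\|=s$ and $\sqrt\nu\le C/s$. Hence
\begin{equation}\label{eq:FB}
F(z)=(1+O(1/s))\sqrt\nu\,(B\xi)+e,\qquad\|e\|\le Cs^{-1/3},
\end{equation}
where the first factor acts pixelwise.

\emph{Step 2: matching pixels.} Normalize the vectors $\psi^L_{z,p}$ and $\psi^L_{\sqrt\nu,q}$ to unit length. The row $B_p$ lists the coefficients of the orthogonal projection of $\psi^L_{z,p}$ onto the span of the vectors $\psi^L_{\sqrt\nu,q}$. Let $e_q$ be a coordinate vector of $\R^\Lambda$. Projection does not increase distances, so $(B_p-e_q)^TM(B_p-e_q)\le2(1-N(p,q))$. Therefore, for all $p$ and $q$,
\begin{equation}\label{eq:match}
\E\big((B\xi)(p)-\xi(q)\big)^2=\|B_p-e_q\|^2\le Cs^{8/3}\,(1-N(p,q)).
\end{equation}

\emph{Step 3: proof of (a).} We have $\gamma L_*=\log s+o(1)$ and $\gamma T=o(1)$. So Lemma~\ref{lem:var} gives \eqref{eq:input}, with the stronger bound $H\le Ce^{-ct}s^{-4}$. By Lemma~\ref{lem:scalar}(a),
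\[
1-N(p,p)\le C(e^{-ct}s^{-8/3}+s^{-3}).
\]
Insert this in \eqref{eq:match} with $q=p$, sum with weights $\nu(p)$, and use \eqref{eq:FB}.

\emph{Step 4: the input for (b).} Put $\vartheta=\Delta p_1$ and $\varepsilon_l=\Delta e^{\gamma(L-l)}$. Since $L\le L_*-s^2$, we have $\varepsilon_0\le\pi e^{-\pi^2}(1+o(1))<1/2$. Define
\[
z(p)=\sqrt{\nu(p)(1+\varepsilon_0\cos\vartheta)} .
\]
By symmetry, $\|z\|_\nu=\|x\|_\nu$. The image $\nu\cos\vartheta$ is an eigenvector of $P$ with eigenvalue $\lambda e^{-\gamma}$, so
\[
v^z_l=\lambda^l\nu\,(1+\varepsilon_l\cos\vartheta),\qquad
\omega^z_{l,p}(a)\propto\omega_p(a)\big(1+\varepsilon_l\cos(\vartheta+a_1\Delta)\big).
\]
In the last $T$ layers $\varepsilon_l=\Delta(1+O(s^{-1/2}))$, and \eqref{eq:input} follows.

Let $p'=p+(1,0)$. Fix a small $\eta\in(0,1/4)$, and let $\Omega_j$ be the strip $|\vartheta-\pi/2|\le j\eta$, for $j=1,2$. The measures $\omega^z_{l,p}$ and $\omega_{p'}$ are products with the same second factor. For $p\in\Omega_2$, Taylor expansion using \eqref{eq:factor} shows that their first factors exceed that of $\omega_p$ by
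\[
-\frac{a_1\Delta^2}{3}\sin\vartheta+O(s^{-5/2})\qquad\text{and}\qquad-\frac{a_1\Delta^2}{3\sin^2\vartheta}+O(s^{-3}),
\]
respectively. These first factors are close to $1/3$, and $\sin\vartheta=1+O(\eta^2)$. So for large $s$, in the last $T$ layers,
\[
H(\omega^z_{l,p},\omega_{p'})\le C\eta^4s^{-4}\qquad(p\in\Omega_2).
\]

\emph{Step 5: the output is shifted.} Apply \eqref{eq:excess} to the pair $(z,\sqrt\nu)$ on the diagonal $h=(1,0)$, with $y_*\le C\eta^{8/3}s^{-8/3}$. It is valid for $p\in\Omega_2$. Its weights are at most $(\omega^z_{l,p}+\omega_{p'})/2$. These are the transition probabilities of a chain whose first coordinate has drift $O(1/s)$ in $\Omega_2$. The excess vanishes initially and is always at most $2$. So the final excess at $p\in\Omega_1$ is at most twice the probability that this chain leaves $\Omega_2$ within $T$ steps. The total drift is $O(\sqrt s)$, so by the Azuma--Hoeffding inequality this probability is at most $2\exp(-c\eta^2\sqrt s)$. Hence, for large $s$,
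\[
1-N(p,p')\le C\eta^{8/3}s^{-8/3}+Cs^{-3}\qquad(p\in\Omega_1).
\]

Restrict all images to $\Omega_1$, and put $x'(p)=\sqrt{\nu(p)}\,\xi(p')$. Both $x$ and $x'$ then have norm $V=\sqrt{\nu(\Omega_1)}\ge c\sqrt\eta$. By \eqref{eq:FB} and \eqref{eq:match},
\[
\E\|F(z)-x'\|\le C\eta^{4/3}V+o(1).
\]
Also $\E\langle x',x\rangle^2\le\sum_p\nu(p)^2=O(s^{-2})$, so $\E\dist(x',\spn(x))\ge V-o(1)$. Choose $\eta$ with $C\eta^{4/3}\le1/2$. Restriction does not increase distances, so the original images satisfy $\E\dist(F(z),\spn(x))\ge V/2-o(1)$.
\end{proof}

\section{Robustness of Memorization}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For both activations $\hat K^l(x,x)\succeq K^l(x,x)/2$; for the ReLU this follows from $\kappa_1=1/2$ and the Schur product theorem. So $K^{l+1}\succeq(\chi/2)\cA(K^l)$. Starting from $K^{L-s+1}\succeq\beta^2\one\one^T$, we get
\[
\bK\succeq\beta^2\Big(\frac{\chi}{18}\Big)^{s-1}\sum_{a^1,\dots,a^{s-1}\in A}(S_{a^1}\cdots S_{a^{s-1}}\one)(S_{a^1}\cdots S_{a^{s-1}}\one)^T .
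\]
For each $r\in\Lambda$, choose steps in $\{0,1\}^2$ with sum $(s-r_1,s-r_2)$. The corresponding vector is the indicator of $\{p:p_1\le r_1,\ p_2\le r_2\}$. The matrix with these $s^2$ columns is the tensor square of a triangular matrix of ones, whose inverse has norm at most $2$. Hence $\bK\succeq\beta^2(\chi/18)^{s-1}I/16$.

Let $D_l=\max_p\|\psi^l_{z,p}-\psi^l_{z',p}\|^2$. The biases cancel in these differences, and $\kappa(t)\ge t$. So $D_1\le\chi\|z-z'\|_\infty^2$ and $D_{l+1}\le\chi D_l$. The Lipschitz bound now follows from \eqref{eq:cs}. The last statement follows from $\|x\|\le s$ and $F(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Constants may depend on $n$ and $\delta$, and $\|z\|_\nu=1$. The assumption on $L$ lets us use Supplementary Material~\ref{app:relu} at all depths in $[L/2,L]$. Put $Z^l(p,q)=\Theta^l(z,x)(p,q)/\sqrt{v^z_l(p)v^x_l(q)}$. Then $|Z^l|\le l$ entrywise, with equality on the main diagonal when $z=x$, and
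\[
Z^{l+1}(p,q)=R^{l+1}(p,q)+\sum_a\sqrt{\omega^z_{l,p}(a)\,\omega^x_{l,q}(a)}\;\big(\kappa'(R^l)\circ Z^l\big)(p+a,q+a).
\]
We follow this recursion for $L/2\le l<L$.

On a diagonal $h\ne0$, Lemmas~\ref{lem:M} and~\ref{lem:structure} and \eqref{eq:g} give $0\le\kappa'(R^l)\le1-c|h|^{2/3}s^{-4/3}$. So $|Z^L|\le Cs^{4/3}|h|^{-2/3}$ there. The sum of these bounds over $0<|h|\le2s$ is $O(s^{8/3})$.

On the main diagonal, up to negligible errors, the weights are stationary and $R^l$ does not depend on $p$. The same holds for $\kappa'(R^l)$, since $\kappa'$ is H\"older continuous. The only remaining dependence on $p$ comes from the values at layer $\lceil L/2\rceil$. These are averaged over $\lfloor L/2\rfloor$ steps of the stationary chain, so by Lemma~\ref{lem:walk}(a) this dependence is negligible. With $t(z,x)=Z^L(o,o)\in[-L,L]$, we conclude that
\begin{equation}\label{eq:ntk}
\|Z^L(z,x)-t(z,x)I\|\le Cs^{8/3}.
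\end{equation}

Let $\mathbf Z^l$ be the block matrix of the training set. By Step 1 of the proof of Theorem~\ref{thm:relu}, $(\bR^l)^{\circ j}\succeq I/2$ for $j\ge J=\lceil CL^2\rceil$. Hence $\kappa'(\bR^l)\succeq\frac12\sum_{j>J}j\kappa_j\,I\succeq\varepsilon I$ with $\varepsilon=c/L$. This matrix has unit diagonal, so the Schur product theorem gives
\[
\kappa'(\bR^l)\circ\mathbf Z^l=(\kappa'(\bR^l)-\varepsilon I)\circ\mathbf Z^l+\varepsilon lI\succeq\big((1-\varepsilon)\lmin(\mathbf Z^l)+\varepsilon l\big)I .
\]
As in Lemma~\ref{lem:eig}, it follows that $\lmin(\mathbf Z^{l+1})\ge(1-\varepsilon)\lmin(\mathbf Z^l)+\varepsilon L/2$. Thus $\lmin(\mathbf Z^L)\ge cL$.

By \eqref{eq:ntk} and $L\ge Cs^{8/3}$, the matrix $G=(t(x_i,x_j))_{i,j}$ also has least eigenvalue at least $cL$. Put $w=G^{-1}(t(z,x_i))_i$, and define $y_i$ and $Y$ as in Supplementary Material~\ref{app:relu}. The perturbation argument in the proof of Theorem~\ref{thm:lin} gives
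\[
\Big\|\frac{F(z)}{\sqrt{v^z_L}}-\sum_iw_iy_i\Big\|\le Cs^{8/3}L^{-1}Y .
\]
Multiplying by $\sqrt{v^z_L}$ and using Lemma~\ref{lem:var} and \eqref{eq:unnorm} completes the proof.
\end{proof}

\end{document}
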